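\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\XC}{\mathcal X}
\newcommand{\YC}{\mathcal Y}
\newcommand{\RC}{\mathcal R}
\newcommand{\LC}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{A Characterization of Single-Layer Neural Networks\\ with Tight Semidefinite Relaxations}
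\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
DeepSDP bounds the output of a ReLU neural network by semidefinite programming. Azuma, Kim and Yamashita (2025) stated that it is tight for every single-layer network with an ellipsoidal input set, and for the identity weight matrix with a rectangular input set. We show that the first statement is false and that the second needs a condition on the bias. We then determine, for arbitrary weights and biases, exactly which single-layer networks have a tight DeepSDP for all output directions and all sizes of the input set. Let $W$ be the weight matrix and $\beta$ the pre-activation at the center, after constant neurons, repeated neurons and decoupled opposite pairs have been removed. For ellipsoids, tightness holds if and only if $H=(WW\T)^{-1}$ exists, has nonpositive off-diagonal entries, and satisfies $H\beta\ge0$. For rectangles, it is equivalent to an explicit condition on $\beta$ and on the facet normals of the zonotope generated by $W$. Both classes contain strongly coupled layers of every width. The ellipsoidal condition also yields an open set of tight networks at every depth. Finally, we give a layer of three neurons for which no order of the Lasserre hierarchy is tight in all directions.
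\end{abstract}

\noindent\textbf{Key words.} Neural network, Safety verification, Tight semidefinite relaxation, Repeated nonlinearity, Z-matrix, Zonotope.

\section{Introduction}\label{sec:intro}

Safety verification of a neural network (NN) asks for guaranteed bounds on its output over a set of perturbed inputs. Semidefinite programming (SDP) relaxations give some of the most accurate tractable bounds, and it is natural to ask for which networks these bounds are exact. We answer this question for single-layer networks and the relaxation known as DeepSDP.

An $L$-layer feed-forward NN computes
\begin{equation}\label{eq:nn}
x^{k+1}=\phi(W^kx^k+b^k),\qquad k=0,\dots,L-1,
\end{equation}
where $\phi$ applies the rectified linear unit (ReLU) $\varphi(t)=\max\{0,t\}$ to each entry. To enclose the outputs in a polytope with prescribed normals, one minimizes $c\T x^L$ over the input set for each normal $c$. A final affine layer can be absorbed in $c$. This minimization is a quadratically constrained quadratic program (QCQP), whose SDP relaxation was proposed by Raghunathan et al.~\cite{RSL}. DeepSDP, due to Fazlyab et al.~\cite{FMP}, is a dual formulation. It includes valid cuts between pairs of neurons, called repeated nonlinearities.

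Zhang~\cite{Zhang} analyzed tightness through the Gram vectors of the SDP variable. For a least-squares variant of the attack problem, he obtained an exact condition for one neuron and sufficient conditions for one layer. Chiu et al.~\cite{Chiu} proved tightness for $c\T\phi(x)-g\T x$ over a ball centered at the origin.

The closest work is that of Azuma, Kim and Yamashita~\cite{AKY}. They showed that DeepSDP is tight for a single neuron whose pre-activation at the center of the input interval is nonnegative. They also stated tightness for every single layer over an ellipsoid \cite[Theorem~5.6]{AKY}, and for $W^0=I$ over a rectangle \cite[Theorem~5.8]{AKY}. Neither statement restricts the direction $c$ or the size of the input set. Their subsequent paper~\cite{AKY2} treats an order-2 sums-of-squares relaxation over a rectangle. It assumes that each neuron of undetermined sign shares inputs with at most one other such neuron, subject to a rank-one and a regularity condition.

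The ellipsoidal statement in \cite{AKY} does not hold. The maximum of $\varphi(x_1+2x_2)+\varphi(x_1-2x_2)$ over the unit disk is $\sqrt5$, whereas the relaxation gives at least $4/\sqrt3$. The rectangular statement needs the bias condition of the single-neuron case, which its proof uses. Both points are verified in Section~\ref{ssec:counter}.

Our main contribution is to replace these two statements by necessary and sufficient conditions, with no assumption on the weights, biases or dimensions. We call a layer \emph{uniformly tight} if DeepSDP is tight for every $c$ and every size of the input set around a given center $\hat x$. Constant neurons, repeated neurons and decoupled pairs of the form $(\varphi(t),\varphi(-t))$ do not affect this property. Let $W$ be the weight matrix of the remaining neurons, and let $\beta$ be their pre-activation at $\hat x$.
\begin{enumerate}[label=(\roman*)]
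\item A layer is uniformly tight on ellipsoids if and only if $W$ has full row rank, the off-diagonal entries of $H=(WW\T)^{-1}$ are nonpositive, and $H\beta\ge0$ (Theorem~\ref{thm:ell}).
\item A layer is uniformly tight on rectangles if and only if $W$ has full row rank, $\beta\ge0$, and the normal of every hyperplane spanned by columns of $W$ either has one nonzero entry, or has two nonzero entries of opposite signs and is orthogonal to $\beta$ (Theorem~\ref{thm:rect}).
\end{enumerate}
For $W=I$, both conditions reduce to $\beta\ge0$. The class in (i) has nonempty interior in the parameter space whenever there are no more neurons than inputs. The class in (ii) contains layers of any width in which every two neurons share inputs. Such layers are outside the scope of \cite{AKY2}, although (ii) does not contain the result of that paper. The repeated nonlinearities, which were left out of the analysis in \cite{AKY}, are essential for the sufficiency of our conditions.

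We also give tightness conditions for a fixed input set that allow negative entries in $\beta$. In addition, we extend the sufficiency in (i) to any depth, and show that its failure cannot in general be repaired by raising the order of the relaxation.

Section~\ref{sec:prelim} fixes the formulation. Section~\ref{sec:set} describes the set computed by DeepSDP and presents the counterexamples. Section~\ref{sec:small} derives necessary conditions from at most three neurons. The two characterizations are proved in Section~\ref{sec:main}, and the extensions in Section~\ref{sec:ext}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Inequalities between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. A \emph{Z-matrix} is a symmetric matrix with nonpositive off-diagonal entries. For a symmetric matrix $A$ and matrices or vectors $V,Q$ of equal size, we put $\ip{V}{Q}_A=\tr(V\T AQ)$. If $A\succeq O$, we put $\|V\|_A^2=\ip{V}{V}_A$. The angle $\angle(\bz,\bz')\in[0,\pi]$ between nonzero vectors satisfies the triangle inequality. A \emph{circuit} of a matrix is a minimal linearly dependent set of its rows. If the left kernel of a matrix is spanned by a vector $a\neq0$, then the support of $a$ is a circuit.

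Until Section~\ref{sec:ext}, we consider one layer with $m$ inputs and $n$ neurons. We move the center $\hat x$ to the origin and write
\[
W=W^0,\qquad \beta=W^0\hat x+b^0,\qquad z(x)=Wx+\beta .
\]
The pair $(W,\beta)$ is called a \emph{layer}. The rows of $W$ are $w_1\T,\dots,w_n\T$, and $W_I$ consists of the rows indexed by $I$. As in \cite{AKY}, the input set is an ellipsoid or a rectangle of the form
\[
\XC=\{x: \|x\|\le\rho\}\qquad\text{or}\qquad \XC=\{x:|x_j|\le\rho_j,\ j=1,\dots,m\},
\]
with $\rho,\rho_j>0$. A general ellipsoid $\{Ax:\|x\|\le\rho\}$ with $A$ invertible is covered by replacing $W$ with $WA$. The output set is $\YC=\{\phi(z(x)):x\in\XC\}$.

\subsection{The SDP relaxation and strong duality}

With the splitting $q=y-z(x)$, as in \cite{Brown}, the QCQP is
\begin{equation}\label{eq:qcqp}
\begin{array}{rl}
\min\limits_{x,y}& c\T y\\
\text{s.t.}& \|x\|^2\le\rho^2\quad(\text{respectively, } x_j^2\le\rho_j^2\text{ for all }j),\\
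& y_i\ge0,\quad q_i\ge0,\quad y_iq_i=0\quad(1\le i\le n),\\
& (y_i-y_k)(q_i-q_k)\le0\quad(1\le i<k\le n).
\end{array}
\end{equation}
The last line consists of the repeated nonlinearities. Given the equalities, it is equivalent to $y_iq_k+y_kq_i\ge0$.

We write the variable of the SDP relaxation as the Gram matrix of a unit vector $\be$ and vectors $\bu^1,\dots,\bu^m,\bv^1,\dots,\bv^n$ in a space $\R^p$ of arbitrary dimension. Put
\[
\bz^i=\beta_i\be+\sum_jW_{ij}\bu^j,\qquad \bq^i=\bv^i-\bz^i,\qquad y_i=\ip{\be}{\bv^i}.
\]
The relaxation minimizes $c\T y$ subject to
\begin{gather}
\textstyle\sum_j\|\bu^j\|^2\le\rho^2\quad(\text{respectively, }\|\bu^j\|\le\rho_j\text{ for all }j),\label{eq:in}\\
\ip{\be}{\bv^i}\ge0,\qquad\ip{\be}{\bq^i}\ge0,\qquad\ip{\bv^i}{\bq^i}=0,\label{eq:relu}\\
\ip{\bv^i}{\bq^k}+\ip{\bv^k}{\bq^i}\ge0.\label{eq:cut}
\end{gather}
Let $\RC$ be the set of feasible $y$. Since $\|\bv^i\|\le\|\bz^i\|$, the feasible Gram matrices form a compact convex set. Thus $\RC$ is compact and convex, and it contains $\YC$.

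This is the relaxation (16) of \cite{AKY}, with the input constraints of \cite[Section~5]{AKY}, and DeepSDP is its Lagrangian dual. As in \cite{AKY}, local quadratic constraints are not used. As in \cite{FMP}, the multipliers of the equalities are free. In \cite[Section~5]{AKY}, these multipliers are nonnegative and \eqref{eq:cut} is omitted. Both changes can only enlarge $\RC$, so our counterexamples and necessary conditions also apply to that variant.

\begin{lemma}\label{lem:dual}
The optimal value of DeepSDP is $\min\{c\T y:y\in\RC\}$.
\end{lemma}
\begin{proof}
DeepSDP maximizes $d$ subject to the Lagrangian of \eqref{eq:qcqp} minus $d$ having a positive semidefinite coefficient matrix. Give the equalities the multiplier $1$, the input constraints the multiplier $\gamma$, and the other constraints small positive multipliers. The quadratic part is then close to $\gamma\|x\|^2+\|y\|^2-y\T Wx$, which is positive definite for large $\gamma$. For sufficiently negative $d$, the whole coefficient matrix is positive definite. Hence Slater's condition holds for DeepSDP, and there is no duality gap.
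\end{proof}

\begin{definition}
A layer is \emph{tight on $\XC$} if DeepSDP and \eqref{eq:qcqp} have the same value for every $c\in\R^n$. It is \emph{uniformly tight} on ellipsoids (on rectangles) if this holds for every $\rho>0$ (for all $\rho_1,\dots,\rho_m>0$).
\end{definition}

By Lemma~\ref{lem:dual}, tightness on $\XC$ means that $\RC=\conv\YC$. Equivalently, the SDP relaxation has a rank-1 optimal solution for every $c$.

\section{The set computed by DeepSDP}\label{sec:set}

\subsection{Eliminating the output vectors}

We call $\theta:\R^p\setminus\{0\}\to[0,\infty)$ an \emph{angle function} if
\[
\theta(\be)=\theta(-\be)=0,\qquad|\theta(\bz)-\theta(\bz')|\le\angle(\bz,\bz').
\]
It satisfies $\theta(\bz)\le\theta_*(\bz):=\min\{\angle(\bz,\be),\angle(\bz,-\be)\}\le\pi/2$. Define
\[
\varphi_\theta(\bz)=\tfrac12\bigl(\ip{\be}{\bz}+\|\bz\|\cos\theta(\bz)\bigr),\qquad\varphi_\theta(0)=0 .
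\]
This function is continuous and positively homogeneous, and $\varphi_\theta(t\be)=\varphi(t)$. The choice $\theta=0$ corresponds to the top of the spherical cap studied in \cite{RSL,Zhang}. Other choices are needed to describe the effect of \eqref{eq:cut}.

\begin{lemma}\label{lem:angle}
A vector $y$ belongs to $\RC$ if and only if there are a unit vector $\be$, vectors $\bu^j$ satisfying \eqref{eq:in}, and an angle function $\theta$ such that $y_i=\varphi_\theta(\bz^i)$ for all $i$.
\end{lemma}
\begin{proof}
Put $\br^i=\bv^i+\bq^i$, so that $\bv^i=(\bz^i+\br^i)/2$. Then \eqref{eq:relu} and \eqref{eq:cut} become
\begin{equation}\label{eq:r}
\ip{\be}{\br^i}\ge|\ip{\be}{\bz^i}|,\qquad\|\br^i\|=\|\bz^i\|,\qquad\ip{\br^i}{\br^k}\ge\ip{\bz^i}{\bz^k}.
\end{equation}
If $\bz^i=0$, then $\br^i=0$ and $y_i=0$, so we may ignore such indices.

Given $\theta$, take a unit vector $\be'\perp\be$, enlarging the space if necessary. The vectors
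\[
\br^i=\|\bz^i\|\bigl(\cos\theta(\bz^i)\,\be+\sin\theta(\bz^i)\,\be'\bigr)
\]
satisfy \eqref{eq:r} and give $y_i=\varphi_\theta(\bz^i)$.

Conversely, assume \eqref{eq:r} and put $\theta_i=\angle(\be,\br^i)$. Then $\theta_i\le\theta_*(\bz^i)$ and
\[
|\theta_i-\theta_k|\le\angle(\br^i,\br^k)\le\angle(\bz^i,\bz^k).
\]
Following McShane's extension formula~\cite{McShane}, let $\theta(\bz)$ be the largest of $0$ and the numbers $\theta_i-\angle(\bz,\bz^i)$. This is an angle function with $\theta(\bz^i)=\theta_i$.
\end{proof}

From now on, $\be'$ denotes a unit vector orthogonal to $\be$.

\subsection{Networks for which DeepSDP is not tight}\label{ssec:counter}

\begin{example}\label{ex:two}
Let $w_1=(1,2)\T$, $w_2=(1,-2)\T$ and $\beta=0$, and let $\XC$ be the unit disk. Since $\varphi(t)=\max_{\sigma\in\{0,1\}}\sigma t$,
\[
\max_{y\in\YC}(y_1+y_2)=\max\{\|w_1\|,\|w_2\|,\|w_1+w_2\|\}=\sqrt5 .
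\]
The choice $\bu^1=\sqrt{1/3}\,\be$, $\bu^2=\sqrt{2/3}\,\be'$, $\theta=0$ gives a point of $\RC$ with $y_1+y_2=4/\sqrt3>\sqrt5$.
\end{example}

\begin{example}\label{ex:one}
Consider $\varphi(x+\beta)$ on $[-\rho,\rho]$ with $\beta<-\rho/2$. Let $t=\rho^2/(2|\beta|)<\rho$, $\bu^1=t\be+\sqrt{\rho^2-t^2}\,\be'$ and $\theta=0$. Then $y=\rho^2/(4|\beta|)$, which exceeds the true maximum $\varphi(\rho+\beta)$.
\end{example}

Both examples contradict the existence of a rank-1 solution asserted in \cite[Theorem~5.6]{AKY}. The proof of that theorem projects the vectors $\bv^i$ onto $\R\be$ while keeping certain Karush--Kuhn--Tucker multipliers fixed, although these multipliers depend on the $\bv^i$. Example~\ref{ex:one} also shows that \cite[Theorem~5.8]{AKY} requires a condition on $\beta$.

\subsection{Operations that preserve tightness}

\begin{lemma}\label{lem:ops}
Uniform tightness, on ellipsoids or on rectangles, is preserved by
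\begin{enumerate}[label=(\alph*)]
\item multiplying a neuron $(w_i,\beta_i)$ by a positive number, or deleting a neuron;
\item replacing $\beta$ with $0$;
\item deleting columns of $W$, in the case of rectangles.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:angle}, the operation applies the same scaling or coordinate projection to $\RC$ and to $\YC$.

(b) Let $t>0$. By homogeneity, tightness of $(W,\beta)$ on $t^{-1}\XC$ implies tightness of $(W,t\beta)$ on $\XC$. Take a point $y$ of the set $\RC$ of $(W,0)$, represented as in Lemma~\ref{lem:angle}. The same $\be,\bu^j,\theta$ define a feasible point $y(t)$ for $(W,t\beta)$, and $y(t)\to y$ as $t\to0$. By tightness, $y(t)$ is within distance $t\|\beta\|$ of the compact set $\conv\phi(W\XC)$. Hence $y$ belongs to this set.

(c) A feasible point $y$ of the smaller layer is feasible for the original one, by setting $\bu^j=0$ for the deleted columns. This holds however small their $\rho_j$ are. Letting these $\rho_j$ tend to $0$ shows that $y$ lies in the convex hull of the outputs of the smaller layer.
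\end{proof}

A neuron is \emph{constant} if $w_i=0$, and \emph{repeated} if $(w_i,\beta_i)=\alpha(w_k,\beta_k)$ for some $k\ne i$ and $\alpha>0$. By Lemma~\ref{lem:angle}, we then have $y_i=\varphi(\beta_i)$ or $y_i=\alpha y_k$, respectively, throughout $\RC$. Hence adding or deleting such a neuron does not affect tightness. We call a layer \emph{reduced} if it has no such neuron. It suffices to characterize the reduced layers.

\section{Tightness of DeepSDP for at most three neurons}\label{sec:small}

We first show that tightness restricts the ties between optimal inputs. For $c>0$, consider the condition
\begin{equation}\label{eq:up}
\max_{y\in\RC}c\T y=\max_{x\in\XC}c\T\phi(z(x)).
\end{equation}

\begin{lemma}\label{lem:tie}
Suppose that $c>0$ satisfies \eqref{eq:up} and that $x,x'\in\XC$ both attain the maximum. Then $|z_i(x)|=|z_i(x')|$ for all $i$.
\end{lemma}
\begin{proof}
Take $\be=(1,1)\T/\sqrt2$, $\bu^j=(x_j,x'_j)\T/\sqrt2$ and $\theta=0$. Then \eqref{eq:in} holds. With $s=z_i(x)$ and $s'=z_i(x')$, we have
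\[
y_i=\frac12\left(\frac{s+s'}2+\sqrt{\frac{s^2+s'^2}2}\right)\ge\frac{\varphi(s)+\varphi(s')}2 ,
\]
with equality only if $|s|=|s'|$. By \eqref{eq:up}, equality holds for every $i$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $n=2$ and $\beta=0$, and let $w_1,w_2$ be linearly independent. Suppose that \eqref{eq:up} holds for all $c>0$. If $\XC$ is the unit ball, then $w_1\T w_2\ge0$. If $\XC$ is a rectangle, then $W_{1j}W_{2j}\ge0$ for all $j$.
\end{lemma}
\begin{proof}
We claim that for each $c>0$, the function $c\T\phi(z)$ has a unique maximizer on $W\XC$. Suppose that $z=Wx$ and $z'\neq z$ both attain the maximum $\omega$. By Lemma~\ref{lem:tie}, they differ only in signs. Changing the sign of exactly one nonzero entry changes the objective value. Hence $z'=-z$ and $\omega=\frac12\sum_ic_i|z_i|$. Since $W\T c\ne0$, some $x''\in\XC$ has $c\T Wx''>0$. The vectors $\bu^j=x''_j\sin\delta\,\be+x_j\cos\delta\,\be'$ satisfy \eqref{eq:in}. With $\theta=0$ and small $\delta>0$, they give
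\[
c\T y\ge\tfrac12\,c\T Wx''\sin\delta+\omega\cos\delta>\omega .
\]
This contradicts \eqref{eq:up} and proves the claim.

For the ball, we rescale the neurons so that $\|w_1\|=\|w_2\|=1$. Suppose that $\tau=-w_1\T w_2>0$, and let $c=(1,s)\T$ with $s=\min\{1,2\tau\}$. Since $\|w_1+sw_2\|^2=1+s(s-2\tau)\le1$, the maximum is $\max\{1,s,\|w_1+sw_2\|\}=1$. It is attained at $x=w_1$. It is also attained at $w_2$ if $s=1$, and at $w_1+sw_2$ if $s=2\tau$. Distinct points of the row space have distinct images under $W$, which contradicts the claim.

For a rectangle, $W\XC$ is a polygon. The objective is convex, so the unique maximizer for $c=(1-t,t)\T$, $0<t<1$, is a vertex. The sets of $t$ for which the various vertices are optimal are closed in $(0,1)$, disjoint and finite in number. By connectedness, one vertex is optimal for all $t\in(0,1)$, and hence also for $t=0,1$. Thus some $x\in\XC$ maximizes both $w_1\T x$ and $w_2\T x$. This is impossible if $W_{1j}W_{2j}<0$ for some $j$.
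\end{proof}

\begin{prop}\label{prop:small}
Suppose that $(W,\beta)$ is uniformly tight on ellipsoids or on rectangles. The following hold for its nonzero rows.
\begin{enumerate}[label=(\roman*)]
\item $\beta_i\ge0$.
\item Let $w_k=\alpha w_i$. If $\alpha>0$, then $\beta_k=\alpha\beta_i$. If $\alpha<0$, then $\beta_i=\beta_k=0$.
\item If $w_i,w_k$ are linearly independent, then $w_i\T w_k\ge0$. In the rectangular case, $W_{ij}W_{kj}\ge0$ for all $j$.
\item $W$ has no circuit of size three.
\end{enumerate}
\end{prop}
\begin{proof}
By Lemma~\ref{lem:ops}, we may delete all other neurons and rescale the remaining ones. In (i) and (ii), they depend on one scalar $t=w\T x\in[-h,h]$, and $h>0$ can be prescribed by scaling $\XC$. If $\bar x\in\XC$ satisfies $w\T\bar x=h$ and $\|\bg\|\le h$, then $\bu^j=\bar x_j\bg/h$ satisfies \eqref{eq:in}. Thus $t$ may be represented by any Gram vector $\bg$ with $\|\bg\|\le h$.

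(i) If $\beta_i<0$, take $h<-\beta_i$, so that $\YC=\{0\}$. The choice $\bg=h\be'$, $\theta=0$ gives $y_i>0$, a contradiction.

(ii) First let $z_1=t+\beta_1$ and $z_2=t+\beta_2$, and suppose that $0\le\beta_1<\beta_2$. Take $\bg=-(\beta_2+1)\be+\be'$ and $h=\|\bg\|$. On $\YC$, we have $y_1\le\kappa y_2$ with $\kappa=(h+\beta_1)/(h+\beta_2)<1$. On the other hand, $\bz^i=-s_i\be+\be'$ with $s_i>0$. For small $\delta>0$, the angle function $\theta=\max\{0,\theta_*-\delta\}$ gives
\[
2y_i=\sin\delta-s_i(1-\cos\delta)>0 .
\]
Thus $y_1/y_2\to1$ as $\delta\to0$, a contradiction.

Next let $z_1=t+\beta_1$ and $z_2=-t+\beta_2$. Take $h>\max\{\beta_1,\beta_2\}$ and $c_i=1/(h+\beta_i)$. The function $c\T\phi(z)$ is convex in $t$ and equals $1$ at $t=\pm h$, so both endpoints are maximizers. Lemma~\ref{lem:tie} gives $h+\beta_i=h-\beta_i$ for $i=1,2$.

(iii) This follows from Lemmas~\ref{lem:ops}(b) and~\ref{lem:two}.

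(iv) The rows of such a circuit have nonnegative inner products by (iii). Hence the coefficients of their linear relation do not all have the same sign. We may therefore assume that $w_3=w_1+w_2$ and $\beta=0$, so that $y_3\le y_1+y_2$ on $\YC$. Take the $\bu^j$ of equal small length, orthogonal to each other and to $\be$. Then $\bz^1,\bz^2,\bz^3$ are pairwise linearly independent and orthogonal to $\be$. For small $\delta>0$, the angle function
\[
\theta(\bz)=\min\{\theta_*(\bz),\ \angle(\bz,\bz^3)+\pi/2-\delta\}
\]
gives $y_1=y_2=0<y_3$, a contradiction.
\end{proof}

\section{Tight DeepSDP for an arbitrary single layer}\label{sec:main}

\begin{definition}
Two neurons $i,k$ of a reduced layer form a \emph{decoupled pair} if $w_k$ is a negative multiple of $w_i$, $\beta_i=\beta_k=0$, and every other row is orthogonal to $w_i$. In the rectangular case, we require in addition that every other row have support disjoint from that of $w_i$. The \emph{core} is the layer obtained by deleting all decoupled pairs.
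\end{definition}

A layer with pairwise linearly independent nonzero rows is reduced and is its own core. Conditions on an empty core are regarded as true.

\begin{lemma}\label{lem:core}
If a reduced layer is uniformly tight, then its core is uniformly tight and has pairwise linearly independent rows.
\end{lemma}
\begin{proof}
The first assertion follows from Lemma~\ref{lem:ops}(a). By Proposition~\ref{prop:small}(ii), no row is a positive multiple of another. If $w_k$ is a negative multiple of $w_i$, then $\beta_i=\beta_k=0$, and every other row $w_l$ is linearly independent of $w_i$. Applying Proposition~\ref{prop:small}(iii) to $(w_i,w_l)$ and to $(w_k,w_l)$ shows that $i,k$ form a decoupled pair.
\end{proof}

\subsection{Ellipsoidal input}

Let $U,V,Z,Q$ be the matrices whose rows are the vectors $\bu^j,\bv^i,\bz^i,\bq^i$. Then $Z=V-Q=WU+\beta\be\T$ and $y=V\be$.

The next lemma is a Gram-vector version of the classical fact that taking positive parts does not increase a Dirichlet form~\cite{BD}. Multipliers with nonpositive off-diagonal entries are also familiar from the analysis of systems with repeated nonlinearities~\cite{DAmato,Noori}.

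\begin{lemma}\label{lem:contract}
Assume \eqref{eq:relu} and \eqref{eq:cut}, and let $\Lambda$ be a Z-matrix. Then $\ip{V}{Q}_\Lambda\le0$. If also $\Lambda\succeq O$ and $\Lambda\beta\ge0$, then
\[
\|y-\beta\|_\Lambda\le\|V-\beta\be\T\|_\Lambda\le\|Z-\beta\be\T\|_\Lambda .
\]
\end{lemma}
\begin{proof}
We have $\ip{V}{Q}_\Lambda=\sum_{i<k}\Lambda_{ik}(\ip{\bv^i}{\bq^k}+\ip{\bv^k}{\bq^i})\le0$. The first norm inequality holds because $y-\beta=(V-\beta\be\T)\be$. The second follows from $Q\be\ge0$ and
\[
\|Z-\beta\be\T\|_\Lambda^2=\|V-\beta\be\T\|_\Lambda^2+\|Q\|_\Lambda^2-2\ip{V}{Q}_\Lambda+2(\Lambda\beta)\T Q\be .\qedhere
\]
\end{proof}

We turn to necessary conditions. For a set $I$ of linearly independent rows, let $H^I=(W_IW_I\T)^{-1}$. This is the Gram matrix of the basis dual to $(w_i)_{i\in I}$ in their span. If $I=\{i\}\cup J$ with $i\notin J$, write
\begin{equation}\label{eq:reg}
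w_i=\tilde w_i+\sum_{k\in J}a_{ik}w_k,\qquad W_J\tilde w_i=0 .
\end{equation}
Multiplying \eqref{eq:reg} by $W_I$ shows that
\begin{equation}\label{eq:row}
H^I_{ii}=\|\tilde w_i\|^{-2},\qquad H^I_{ik}=-a_{ik}\|\tilde w_i\|^{-2}\quad(k\in J).
\end{equation}

\begin{lemma}\label{lem:Z}
If $(W,\beta)$ is uniformly tight on ellipsoids, then $H^I$ is a Z-matrix and $H^I\beta_I\ge0$ for every set $I$ of linearly independent rows.
\end{lemma}
\begin{proof}
We prove each assertion by induction on $|I|$, after deleting the neurons outside $I$.

For the first, we may take $\beta=0$ and $\rho=1$. The case $|I|=1$ is trivial. Choose any two indices of $I$, say $1$ and $2$, and let $J$ consist of the others. Decompose $w_1$ and $w_2$ as in \eqref{eq:reg}. By the induction hypothesis and \eqref{eq:row}, we have $a_{1k},a_{2k}\ge0$.

We claim that the layer with rows $\tilde w_1,\tilde w_2$ and zero bias satisfies \eqref{eq:up} for all $c>0$. Let $\tilde y$ be a point of its relaxation, given by $\be,U,\theta$. Let $\Pi$ be the orthogonal projector onto $\ker W_J$. The matrix $\Pi U$ satisfies \eqref{eq:in}, and
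\[
W_J\Pi U=O,\qquad w_i\T\Pi U=\tilde w_i\T U\quad(i=1,2).
\]
Hence $(\tilde y,0)$ belongs to the set $\RC=\conv\YC$ of the layer $W_I$. Since outputs are nonnegative, $(\tilde y,0)$ is a convex combination of outputs at points $x\in\XC$ with $W_Jx\le0$. At such points, $w_i\T x\le\tilde w_i\T x$ for $i=1,2$. The claim follows from the monotonicity of $\varphi$.

Lemma~\ref{lem:two} now gives $\tilde w_1\T\tilde w_2\ge0$. By the Schur complement formula, the $\{1,2\}$ block of $H^I$ is the inverse of the Gram matrix of $\tilde w_1,\tilde w_2$. Therefore $H^I_{12}\le0$.

For the second assertion, we return to the original $\beta$. Fix $i\in I$, let $J=I\setminus\{i\}$, and use \eqref{eq:reg}. Then $a_{ik}\ge0$, and
\[
z_i(x)=\tilde w_i\T x+\sum_{k\in J}a_{ik}z_k(x)+\tilde\beta,\qquad
\tilde\beta:=\beta_i-\sum_{k\in J}a_{ik}\beta_k=\|\tilde w_i\|^2(H^I\beta_I)_i .
\]
Suppose that $\tilde\beta<0$. By induction, $\nu=H^J\beta_J\ge0$. Put $x^*=-W_J\T\nu$, with $x^*=0$ if $J$ is empty. Then $z_J(x^*)=0$ and $\tilde w_i\T x^*=0$. Choose $0<\varepsilon<-\tilde\beta/\|\tilde w_i\|$, and let $\rho^2=\|x^*\|^2+\varepsilon^2$.

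If $\|x\|\le\rho$ and $z_J(x)\le0$, then $(x^*)\T(x-x^*)=-\nu\T z_J(x)\ge0$. Hence $\|x-x^*\|\le\varepsilon$ and $z_i(x)\le\varepsilon\|\tilde w_i\|+\tilde\beta<0$. Thus $y_J=0$ implies $y_i=0$ on $\conv\YC$. However,
\[
U=x^*\be\T+\frac{\varepsilon}{\|\tilde w_i\|}\,\tilde w_i(\be')\T
\]
satisfies \eqref{eq:in}. It gives $\bz^k=0$ for $k\in J$ and $\bz^i=\tilde\beta\be+\varepsilon\|\tilde w_i\|\be'$. With $\theta=0$, we obtain a point of $\RC$ with $y_J=0$ and $y_i>0$, a contradiction.
\end{proof}

The last step of the next proof adapts the classical argument that a spherical polytope without obtuse dihedral angles is a simplex~\cite{Coxeter}.

\begin{lemma}\label{lem:rankell}
If $(W,\beta)$ is uniformly tight on ellipsoids, then every circuit of $W$ has size at most two.
\end{lemma}
\begin{proof}
Otherwise, by Proposition~\ref{prop:small}(iv), there is a circuit $I$ with $|I|\ge4$. After rescaling, its relation is $\sum_{i\in I}\alpha_iw_i=0$ with $\alpha_i=\pm1$. Suppose that two coefficients agree, say $\alpha_1=\alpha_2$, and let $J=I\setminus\{1,2\}$. The sets $J\cup\{1\}$ and $J\cup\{2\}$ are independent, so Lemma~\ref{lem:Z} gives $a_{1k},a_{2k}\ge0$ in \eqref{eq:reg}. Projecting the relation onto the row space of $W_J$ yields $\alpha_k=-\alpha_1(a_{1k}+a_{2k})$ for $k\in J$. Thus each sign occurs at most twice, and we may write the relation as
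\[
w_1+w_2=w_3+w_4 .
\]

For $i\in\{1,2\}$ and $k\in\{3,4\}$, let $g_{ik}$ be the vector in the span of these rows that is orthogonal to $w_i,w_k$ and has inner product $1$ with the other two. These requirements are consistent with the relation. The vectors $g_{13}+g_{24}$ and $g_{14}+g_{23}$ have inner product $1$ with all four rows, so they are equal and nonzero. Hence
\[
0<(g_{13}+g_{24})\T(g_{14}+g_{23}).
\]
Each of the four terms on the right is an inner product of two distinct vectors of a dual basis. For example, $g_{13}$ and $g_{14}$ belong to the basis dual to $(w_1,w_3,w_4)$. By Lemma~\ref{lem:Z}, all four terms are nonpositive, a contradiction.
\end{proof}

\begin{theorem}\label{thm:ell}
A reduced layer with core $(W,\beta)$ is uniformly tight on ellipsoids if and only if $W$ has full row rank and $H=(WW\T)^{-1}$ satisfies
\begin{equation}\label{eq:cond}
H_{ik}\le0\quad(i\ne k),\qquad H\beta\ge0 .
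\end{equation}
In this case, the sets associated with the core are
\[
\RC=\YC=\{y\ge0:\|y-\beta\|_H\le\rho\}.
\]
\end{theorem}
\begin{proof}
Necessity follows from Lemmas~\ref{lem:core}, \ref{lem:rankell} and~\ref{lem:Z}.

For sufficiency, scale the $l$th decoupled pair so that its rows are $\pm g_l$ with $\|g_l\|=1$. Consider a feasible point with core coordinates $y$ and pair coordinates $y_l^+,y_l^-$, and put $s_l=y_l^++y_l^-$. Lemma~\ref{lem:contract} gives $\|y-\beta\|_H\le\|WU\|_H$, and Lemma~\ref{lem:angle} gives $0\le s_l\le\|U\T g_l\|$. The matrices $W\T HW$ and $g_lg_l\T$ are orthogonal projectors onto mutually orthogonal subspaces. Therefore
\[
\|y-\beta\|_H^2+\sum_ls_l^2\le\tr(U\T U)\le\rho^2 .
\]
It follows that $x=W\T H(y-\beta)+\sum_l\pm s_lg_l$ belongs to $\XC$ for every choice of signs. Its output is $\phi(y)=y$ on the core, and $(s_l,0)$ or $(0,s_l)$ on the $l$th pair. The given feasible point is a convex combination of these outputs, which proves tightness. Applied to the core alone, the argument gives $\RC\subseteq\{y\ge0:\|y-\beta\|_H\le\rho\}\subseteq\YC$.
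\end{proof}

If all pre-activations vanish at the center, homogeneity shows that the theorem characterizes tightness on each single ellipsoid.

The cuts \eqref{eq:cut} cannot be dropped. The layer $w_{1,2}=(1,\pm\varepsilon)\T$, $\beta=0$ satisfies \eqref{eq:cond} for $0<\varepsilon<1$, and $y_1-y_2\le2\varepsilon$ on the unit disk. Without the cuts, the choice $\bu^1=\be'$, $\bv^1=(\be+\be')/2$, $\bu^2=\bv^2=0$ is feasible and gives $y_1-y_2=1/2$.

When the off-diagonal entries of $H$ are negative, the bias condition matters only for small radii.

\begin{prop}\label{prop:large}
Let $W$ have full row rank $n\ge2$, and suppose that
\[
\tau=\min_{i\ne k}\frac{-H_{ik}}{\sqrt{H_{ii}H_{kk}}}>0 .
\]
Then, for every $\beta\in\R^n$, the layer is tight whenever $\rho\ge(1+\tau^{-1})\|\beta\|_H$.
\end{prop}
\begin{proof}
As above, it suffices to show that $\|y-\beta\|_H\le\rho$ on $\RC$. Suppose that this fails at $y$. Then $t=\|\beta\|_H/\|y\|_H<\tau<1$. Choose a symmetric orthogonal matrix $S$, a reflection or the identity, that maps $tH^{1/2}y$ to $-H^{1/2}\beta$. Put $\Lambda=H+tH^{1/2}SH^{1/2}$. Since $|\Lambda_{ik}-H_{ik}|\le t\sqrt{H_{ii}H_{kk}}$, this is a Z-matrix. Moreover, $O\preceq\Lambda\preceq2H$ and $\Lambda y=H(y-\beta)$.

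Write $V=y\be\T+V'$ and $Q=q\be\T+Q'$ with $V'\be=Q'\be=0$. By Lemma~\ref{lem:contract},
\begin{align*}
\rho^2&\ge\|WU\|_H^2+2\ip{V}{Q}_\Lambda\\
&=\|y-q-\beta\|_H^2+2y\T\Lambda q+\|V'-Q'\|_H^2+2\ip{V'}{Q'}_\Lambda\\
&\ge\|y-\beta\|_H^2+\|q\|_H^2+\tfrac12\|V'+Q'\|_\Lambda^2 ,
\end{align*}
which is a contradiction.
\end{proof}

\subsection{Rectangular input}

Let $W$ have full row rank $n$. A nonzero $a\in\R^n$ is a \emph{facet normal} if it is orthogonal to $n-1$ linearly independent columns of $W$. Each facet of the zonotope $z(\XC)$ is parallel to a hyperplane spanned by its generators~\cite[Section~7.3]{Ziegler}. Hence, with $h(a)=\sum_j\rho_j|(W\T a)_j|$,
\begin{equation}\label{eq:zono}
z(\XC)=\{z: a\T z\le a\T\beta+h(a)\ \text{ for all facet normals }a\}.
\end{equation}

\begin{prop}\label{prop:rect}
Let $W$ have full row rank. Suppose that every facet normal has at most one positive and at most one negative entry, and that $a\T\beta\ge-h(a)/2$ for every facet normal $a$ with a positive entry. Then $\RC=\YC=z(\XC)\cap\R^n_+$.
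\end{prop}
\begin{proof}
Since $z(\XC)\cap\R^n_+\subseteq\YC\subseteq\RC\subseteq\R^n_+$, it suffices to verify the inequalities \eqref{eq:zono} for $y\in\RC$. Fix a facet normal $a$, and put
\[
\bv=\sum_ia_i\bv^i,\qquad\bz=\sum_ia_i\bz^i,\qquad s=a\T\beta,\qquad h=h(a),\qquad t=a\T y=\ip{\be}{\bv}.
\]
By \eqref{eq:in}, $\|\bz-s\be\|\le h$. If $a\le0$, then \eqref{eq:relu} gives $t\le\ip{\be}{\bz}\le s+h$.

Otherwise $s\ge-h/2$. Since $aa\T$ is a Z-matrix, Lemma~\ref{lem:contract} gives $\ip{\bv}{\bv-\bz}\le0$. Hence $\|\bv\|^2\le st+h\|\bv\|$. Suppose that $t>s+h$. Then $\|\bv\|\ge t>h/2$, and $r\mapsto r^2-hr$ is increasing for $r\ge h/2$. Thus $t^2-ht\le st$, which contradicts $t>s+h$.
\end{proof}

Together with Example~\ref{ex:one}, this shows that $\varphi(x+\beta)$ is tight on $[-\rho,\rho]$ if and only if $\beta\ge-\rho/2$. The condition in \cite[Theorem~4.5]{AKY} is $\beta\ge0$.

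\begin{lemma}\label{lem:rankrect}
If $(W,\beta)$ is uniformly tight on rectangles, then every circuit of $W$ has size at most two.
\end{lemma}
\begin{proof}
Suppose otherwise. Among all layers that are uniformly tight on rectangles, choose a circuit of the smallest size $k\ge3$. By Proposition~\ref{prop:small}(iv), $k\ge4$. By Lemma~\ref{lem:ops}, we may delete rows and columns and rescale neurons so that $W$ is a $k\times(k-1)$ matrix of rank $k-1$, with left kernel spanned by some $\alpha\in\{-1,1\}^k$. Any $k-1$ rows of $W$ then form an invertible matrix.

Fix a column $j$, and let $e_j$ be the $j$th unit vector of $\R^{k-1}$. The solutions of $W\T a=e_j$ form a line with direction $\alpha$. For each $l$, this line has a point $a$ with $a_l=0$. Its other entries span the left kernel of $W$ with row $l$ and column $j$ deleted. That layer is uniformly tight, and the support of $a$ is one of its circuits. By the minimality of $k$, the vector $a$ has at most two nonzero entries.

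Take one such point $a$, and a second one $a'$ that vanishes at an index in the support of $a$. Then $a-a'$ is a nonzero multiple of $\alpha$. Hence $k=4$, and the supports of $a$ and $a'$ partition $\{1,2,3,4\}$ into two pairs. For each pair $\{i,l\}$ of this partition, $\alpha_iw_i+\alpha_lw_l$ is a nonzero multiple of $e_j$.

The three columns therefore give three different partitions, so all six pairs occur. Choose a pair with $\alpha_i=\alpha_l$. Then $w_i+w_l$ is a multiple of some $e_j$. By Proposition~\ref{prop:small}(iii), no cancellation occurs in this sum. Thus $w_i$ and $w_l$ are both multiples of $e_j$, which contradicts their linear independence.
\end{proof}

\begin{theorem}\label{thm:rect}
A reduced layer with core $(W,\beta)$ is uniformly tight on rectangles if and only if $W$ has full row rank, $\beta\ge0$, and every facet normal $a$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
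\item $a$ has exactly one nonzero entry;
\item $a$ has exactly two nonzero entries, they have opposite signs, and $a\T\beta=0$.
\end{enumerate}
In this case, the sets associated with the core are $\RC=\YC=z(\XC)\cap\R^n_+$.
\end{theorem}
\begin{proof}
Suppose that the layer is uniformly tight. By Lemmas~\ref{lem:core} and~\ref{lem:rankrect}, $W$ has full row rank, and Proposition~\ref{prop:small}(i) gives $\beta\ge0$. Let $a$ be a facet normal with at least two nonzero entries, and keep only $n-1$ independent columns orthogonal to $a$. The resulting layer is uniformly tight, and the support of $a$ is one of its circuits. By Lemma~\ref{lem:rankrect}, this support is a pair $\{i,k\}$. The two restricted rows are nonzero and proportional. Proposition~\ref{prop:small}(iii), applied to the unrestricted rows, shows that the factor is positive, so $a_ia_k<0$. Proposition~\ref{prop:small}(ii), applied to the restricted rows, then gives $a\T\beta=0$.

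Conversely, under the stated conditions, Proposition~\ref{prop:rect} applies to the core for every rectangle. For a decoupled pair with rows $\pm g$, Lemma~\ref{lem:angle} gives $y^+,y^-\ge0$ and $y^++y^-\le\sum_j\rho_j|g_j|$. This triangle is the convex hull of the outputs of the pair. The core and the pairs use disjoint sets of inputs, so $\conv\YC$ is the product of their convex hulls. It therefore contains $\RC$.
\end{proof}

For an invertible $W$, the facet normals are the multiples of the rows of $W^{-1}$. For example, let $W$ be the lower triangular matrix of ones, and let $\beta$ have equal nonnegative entries. The rows of $W^{-1}$ are $e_1\T$ and $(e_j-e_{j-1})\T$ for $j\ge2$. Hence both Theorem~\ref{thm:ell} and Theorem~\ref{thm:rect} apply, although every two neurons share inputs. Theorem~\ref{thm:rect} also applies, with $\beta=0$, to every nonnegative $2\times m$ matrix of rank two.

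\section{Deeper networks and higher-order relaxations}\label{sec:ext}

\subsection{Tight networks of any depth}

Consider \eqref{eq:nn} with $\|x^0-\hat x\|\le\rho$ and $n\le m$ neurons in each layer. The relaxation imposes \eqref{eq:relu} and \eqref{eq:cut} on all neurons, and the sets $\RC$ and $\YC$ now refer to $x^L$. Assume that $W^0$ has full row rank and that $W^1,\dots,W^{L-1}$ are invertible. Put
\[
\beta^0=\hat x,\qquad\beta^{k+1}=W^k\beta^k+b^k,\qquad A_k=W^{k-1}\cdots W^0,\qquad H_k=(A_kA_k\T)^{-1}.
\]

\begin{theorem}\label{thm:deep}
Suppose that $H_k$ is a Z-matrix with $H_k\beta^k\ge0$ for $1\le k\le L$, and that $(W^k)^{-1}\ge O$ and $(W^k)^{-1}b^k\le0$ for $1\le k<L$. Then DeepSDP is tight for every $c$ and every $\rho$. For all $L$ and $n\le m$, these conditions hold on a nonempty open set of networks.
\end{theorem}
\begin{proof}
Let $V_k$ and $Z_k$ be the matrices of Gram vectors of $x^k$ and of its pre-activation. Since $(W^k)\T H_{k+1}W^k=H_k$ for $k\ge1$, Lemma~\ref{lem:contract} gives
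\[
\|V_{k+1}-\beta^{k+1}\be\T\|_{H_{k+1}}\le\|Z_{k+1}-\beta^{k+1}\be\T\|_{H_{k+1}}=\|V_k-\beta^k\be\T\|_{H_k}.
\]
It also gives $\|V_1-\beta^1\be\T\|_{H_1}\le\rho$. Thus $\RC\subseteq E_L$, where $E_k=\{y\ge0:\|y-\beta^k\|_{H_k}\le\rho\}$.

If $k\ge1$ and $y\in E_{k+1}$, then $(W^k)^{-1}(y-b^k)$ belongs to $E_k$ and is mapped to $y$ by the next layer. Moreover, $E_1$ is the output set of the first layer by Theorem~\ref{thm:ell}. Hence $E_L\subseteq\YC$, and $\RC=\YC$. The proof of Lemma~\ref{lem:dual} applies with positive equality multipliers that decrease sufficiently fast from layer to layer. Therefore DeepSDP is tight.

For the last assertion, choose the first layer so that the inequalities \eqref{eq:cond} are strict. With $\mathbf 1$ the vector of ones, let $(W^k)^{-1}=I+\varepsilon\mathbf 1\mathbf 1\T$ and $b^k=-\varepsilon\mathbf 1$ for $k\ge1$. For small $\varepsilon>0$, all the required inequalities are strict.
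\end{proof}

\subsection{A gap at every order}

We use the order-$k$ relaxation of Lasserre~\cite{Lasserre} for \eqref{eq:qcqp}. Its variable is a linear functional $\LC$ on polynomials in $(x,y)$ of degree at most $2k$. Whenever the degrees allow, it satisfies
\[
\LC(1)=1,\qquad\LC(y_iq_if)=0,\qquad\LC(gf^2)\ge0
\]
for all polynomials $f$. Here $g=1$, or $g\ge0$ is an inequality constraint of \eqref{eq:qcqp}. Let $\RC^{(k)}$ be the set of vectors $\LC(y)$. Then $\RC^{(1)}=\RC$.

\begin{theorem}\label{thm:order}
Let $W$ have full row rank, and suppose that $(WW\T)^{-1}$ is not a Z-matrix. For the layer $(x_0,x)\mapsto(\varphi(x_0),\phi(Wx))$ on the unit ball, $\RC^{(k)}\ne\conv\YC$ for every $k$. In particular, this holds for the three neurons $\varphi(x_0)$, $\varphi(x_1+2x_2)$, $\varphi(x_1-2x_2)$.
\end{theorem}
\begin{proof}
We first work with the layer $(W,0)$. By Theorem~\ref{thm:ell} and homogeneity, there are a vector $c$ and a feasible order-1 functional $\LC_1$ such that $\LC_1(c\T y)>\max_{\|x\|\le1}c\T\phi(Wx)\ge0$. Then $c$ has a positive entry, so this maximum is positive because $W$ has full row rank. We scale it to $1$.

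Let $\Gamma=\{(x,\phi(Wx)):x\in\R^m\}$, and let $\mu$ be a probability measure with support $\Gamma\cap\{\|x\|\le1\}$. For a small $\eta>0$, set $\LC=(1-\eta)\LC_1+\eta\int\cdot\,d\mu$ in degrees at most two. Then
\[
\LC(c\T y)>1,\qquad\LC(\|x\|^2)\le1 .
\]
On homogeneous polynomials of degree $d\ge3$, set $\LC=T_d\int\cdot\,d\mu$, with $T_d>0$ to be chosen.

Since $W$ has full row rank, the linear forms $y_i,q_i$ are part of a coordinate system, and $\Gamma=\{y,q\ge0,\ y_iq_i=0\text{ for all }i\}$. By restricting to the $2^n$ pieces of $\Gamma$, we see that every monomial of a polynomial vanishing on $\Gamma$ is divisible by some $y_iq_i$. Thus $\LC$ vanishes on all such polynomials.

Let $G$ consist of the homogeneous polynomials $1$, $y_i$, $q_i$ and $y_iq_l+y_lq_i$ $(i<l)$. For $g\in G$, the space $N_g=\{f:gf=0\text{ on }\Gamma\}$ is graded, because $\Gamma$ is a cone. The form $\int gf^2\,d\mu$ is positive definite modulo $N_g$. We choose the $T_d$ inductively so that $\LC(gf^2)$ is also positive definite modulo $N_g$ for every $g\in G$.

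Consider this form on polynomials of degree at most $s$, and let $d=\deg g+2s$. For $d\le2$, it is positive definite by construction. For $d\ge3$, the block of degrees less than $s$ is positive definite by induction, and the off-diagonal block does not involve $T_d$. The block of degree $s$ is $T_d$ times a positive definite matrix. A sufficiently large $T_d$ therefore works for all $g\in G$.

Now fix $k$ and $0<\delta<\LC(c\T y)-1$, and put $\sigma=\|x\|^2/2+\delta$. Define a functional for the enlarged layer by substituting
\[
x_0,y_0\mapsto1-\varepsilon^2\sigma,\qquad x\mapsto\varepsilon x,\qquad y\mapsto\varepsilon y
\]
and then applying $\LC$. It satisfies the equality constraints. The ball constraint becomes $\varepsilon^2(2\delta-\varepsilon^2\sigma^2)$. The polynomial $q_0$ becomes $0$, and $y_0q_i+y_iq_0$ becomes $\varepsilon q_i(1-\varepsilon^2\sigma)$. Thus each inequality constraint becomes either $0$ or a positive multiple of $g(1+\varepsilon^2\tilde g)$, where $g\in G$ and $\tilde g$ does not depend on $\varepsilon$.

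The form $\LC(g(1+\varepsilon^2\tilde g)f^2)$ is well defined modulo $N_g$. For small $\varepsilon>0$, it is positive definite on this quotient in degrees at most $2k$. The substitution at most doubles degrees, so the new functional is feasible at order $k$. Its value on $y_0+\varepsilon c\T y$ is at least
\[
1+\varepsilon^2\bigl(\LC(c\T y)-\tfrac12-\delta\bigr)>1+\tfrac12\varepsilon^2 .
\]
On the other hand, $\varphi(x_0)+\varepsilon c\T\phi(Wx)\le|x_0|+\varepsilon\|x\|\le\sqrt{1+\varepsilon^2}\le1+\varepsilon^2/2$ on the unit ball.
\end{proof}

The direction that exhibits the gap depends on $k$. The theorem makes no claim about finite convergence for a fixed objective.

\section{Conclusion}\label{sec:concl}

We have determined all single-layer ReLU networks for which DeepSDP is tight in every output direction and for every size of an ellipsoidal or rectangular input set. In both cases, the output set of the core is the nonnegative part of its pre-activation set, and the repeated nonlinearities allow the relaxation to certify this. The ellipsoidal condition leads to open sets of tight networks at every depth. Outside this condition, three neurons can already produce a gap at every order of the Lasserre hierarchy.

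For one fixed ellipsoid with $\beta\ne0$, and for one fixed rectangle, Propositions~\ref{prop:large} and~\ref{prop:rect} give only sufficient conditions, except in the single-neuron case. Characterizing these instances remains open. So does the corresponding question when the relaxation includes local constraints derived from pre-activation bounds.

\end{document}
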